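# Non-uniqueness of optimal plans for the multi-marginal quadratic cost on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two absolutely continuous measures on a round sphere have a unique optimal plan for the Euclidean quadratic cost, by a theorem of Gangbo and McCann. Ahmadpoor and Moameni proved uniqueness for three such surface measures when two of them lie on parallel hyperplanes and the third on nested strictly convex hypersurfaces. We show that their flatness assumption cannot be removed. For all $n\ge2$ and $N\ge3$ we construct $N$ smooth densities on the unit sphere of $\mathbb R^n$ whose optimal plans, and whose Euclidean Wasserstein barycenters, form infinite-dimensional sets. A second family of examples has measurable densities bounded away from zero and infinity. Uniqueness fails already for one hyperplane and two spheres. For $N\geq 3$ marginals on a closed circular arc, uniqueness always holds if and only if the arc is at most a quarter circle. We also show that a unique optimal plan for $N\ge3$ smooth densities on the sphere can require arbitrarily many graphs.

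## 1 Introduction

This paper concerns optimal plans for several measures carried by hypersurfaces. Let $X_1,\dots,X_N\subset\mathbb R^n$ be compact sets with Borel probability measures $\mu_1,\dots,\mu_N$, and let $\Pi(\mu_1,\dots,\mu_N)$ be the set of measures on $\prod_kX_k$ with these marginals. The quadratic Monge–Kantorovich problem is

$$\inf\Big\{\int\sum_{i<j}|x_i-x_j|^2\,d\lambda\ :\ \lambda\in\Pi(\mu_1,\dots,\mu_N)\Big\}.\tag{MKP}$$

Its minimizers are the *optimal plans*. Closely related is the problem of Agueh and Carlier [1],

$$\inf\Big\{\sum_{k=1}^NW_2^2(\mu_k,\nu)\ :\ \nu\in P_2(\mathbb R^n)\Big\},\tag{BP}$$

whose minimizers are the *barycenters*. All distances are Euclidean, and $\nu$ need not lie on a hypersurface. Both solution sets are convex. We call the marginals *degenerate* if both sets are infinite-dimensional.

When the marginals vanish on $(n-1)$-rectifiable sets, Gangbo and Święch [7] proved that (MKP) has a unique solution, induced by a map. Surface measures are excluded from that theorem. For $N=2$ they were treated by Gangbo and McCann [6]. If the marginals are absolutely continuous on the boundaries of bounded strictly convex domains, then the optimal plan is unique and almost every point has at most two images. Moameni and Rifford [12] extended the uniqueness to nested convex boundaries, and layered supports are studied in [3].

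For $N=3$, the closest result is due to Ahmadpoor and Moameni [2, Theorem 5.2]. They take $X$ to be a hyperplane, $Y$ a union of two hyperplanes parallel to $X$, and $Z$ a union of $L$ boundaries of nested strictly convex bodies. By a reduction to two marginals, they prove uniqueness for compactly supported marginals that are absolutely continuous on $X$, $Y$ and $Z$. They also remark that the plan lies on $4L$ graphs. In view of [6], one may ask whether $X$ and $Y$ can be curved too.

Several causes of non-uniqueness are known. For costs such as a convex function of $\sum x_k$, or $xyz$, the set on which optimal plans may live has too large a dimension [14, 10]. Permutation symmetry can produce several plans when the marginals are equal [11]; see also the repulsive cost on three circles in [13, Section 5.2.1]. For (MKP), however, equal marginals force the diagonal plan. Measures on orthogonal lines have many barycenters [5, Section 5.3], but this already happens for $N=2$, where strict convexity rules it out. We know of no earlier counterexample for (MKP) with absolutely continuous measures on strictly convex hypersurfaces.

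Our main result, Theorem 4.1, gives degenerate marginals on the unit sphere $S^{n-1}$ for every $n\ge2$ and $N\ge3$. Their densities can be chosen smooth, or alternatively bounded away from zero and infinity. We do not know whether both properties can be had together. Thus the Gangbo–McCann uniqueness theorem holds for two marginals and for no larger number. We then prove three further statements.

- For $N\ge3$ marginals on an arc of the unit circle, the exact threshold for uniqueness is length $\pi/2$ (Theorem 5.1).
- For $N\ge3$ smooth densities on the sphere, the number of graphs has no bound, even when the plan is unique (Theorem 5.2).
- The theorem of [2] becomes false if either $X$ or $Y$ alone is replaced by a sphere (Theorem 5.3).

The main construction is a counting argument. On the circle we build potentials which are affine in the angle on 43 short arcs, and whose contact set consists of 44 parallel segments. The marginals then impose 43 linear equations on 44 unknown measures, which forces non-uniqueness. The difficulty is that the potentials must satisfy 44 equations with only 43 free constants. A reflection symmetry of the cost makes six of these equations redundant.

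Two ingredients have precedents. We work where the product of the three mixed second derivatives has the sign that permits higher-dimensional supports in Pass's theory [14]. To leading order our problem is then the repulsive harmonic one, for which Gerolin, Kausamo and Rajala [9] used carefully placed intervals to force mass to split.

Section 2 reduces non-uniqueness in $\mathbb R^n$ to the existence of a planar configuration. Section 3 realizes finite patterns of integers as contact sets. The main theorem is proved in Section 4 and the further statements in Section 5. An appendix proves the standard facts that we use.

## 2 Preliminaries and a criterion for non-uniqueness

Put

$$c(x)=\tfrac12|x_1+\dots+x_N|^2,\qquad \operatorname{bar}(x)=\tfrac1N(x_1+\dots+x_N).$$

Since $\sum_{i<j}|x_i-x_j|^2=N\sum_k|x_k|^2-2c(x)$, the optimal plans are the maximizers of $\int c\,d\lambda$. Continuous functions $\psi_k$ on compact sets $K_k$ are called *potentials* if $c(x)\le\sum_k\psi_k(x_k)$ on $\prod_kK_k$. The set $\mathcal S$ where equality holds is their *contact set*. The next lemma is standard and is proved in the appendix.

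**Lemma 2.1.** *Let $\mathcal S$ be a contact set.*

1. *If $\lambda$ is a probability measure on $\mathcal S$, then the optimal plans for the marginals of $\lambda$ are exactly the plans concentrated on $\mathcal S$.*
2. *The map $\operatorname{bar}$ is injective on $\mathcal S$.*
3. *For any compactly supported marginals and any optimal plan $\lambda$, the measure $\operatorname{bar}_\#\lambda$ is a barycenter.*

### 2.1 Surfaces of revolution

Write points of $\mathbb R^n$ as $(x',h)\in\mathbb R^{n-1}\times\mathbb R$. From now on each $X_k$ is either $S^{n-1}$ or a finite union of *horizontal discs* $\{|x'|\le R_0,\ h=h_0\}$. Densities are taken with respect to the normalized surface measure $\sigma_k$ of $X_k$.

For $\omega\in S^{n-2}$, where $S^0=\{\pm1\}$, define $\iota_\omega(p,q)=(p\omega,q)$ on the half-plane $\{p>0\}$. The *profile* of $X_k$ is $C_k=\iota_\omega^{-1}(X_k)$, which does not depend on $\omega$. We also let $\iota_\omega$ act on $N$-tuples, coordinate by coordinate.

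Suppose that $\psi_k$ are planar potentials on compact sets $K_k\subset C_k$, with contact set $\mathcal S$. For positive numbers $p_k$ we have $|\sum p_k\omega_k|\le\sum p_k$, with equality exactly when all the $\omega_k$ coincide. Hence the functions $\hat\psi_k(\iota_\omega y)=\psi_k(y)$ are potentials on the sets $\hat K_k=\bigcup_\omega\iota_\omega K_k$, and their contact set is

$$\hat{\mathcal S}=\bigcup_{\omega\in S^{n-2}}\iota_\omega\mathcal S.\tag{1}$$

### 2.2 Switching families

The following name is borrowed from discrete tomography, where finite signed configurations with vanishing projections are called switching components (cf. [8]).

**Definition 2.2.** A *switching family* consists of planar potentials on compact sets $K_k\subset C_k$, nonzero numbers $w_1,\dots,w_J$ with $J\geq1$, and smooth curves $\Gamma^j=(\Gamma^j_1,\dots,\Gamma^j_N)$, defined on $[0,t_0]$ with $t_0>0$ and taking values in the contact set, such that

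1. each $\Gamma^j_k$ is an embedding, and $\Gamma^1,\dots,\Gamma^J$ have disjoint images;
2. $\sum_jw_j\,\delta_{\Gamma^j_k(t)}=0$ for every $k$ and $t$.

**Proposition 2.3.** *If a switching family exists, then $X_1,\dots,X_N$ carry*

(a) *degenerate marginals with $C^\infty$ densities, supported in any prescribed neighbourhoods of the sets $\iota_{\omega_0}K_k$, for any fixed $\omega_0$;*

(b) *degenerate marginals with densities bounded above and below by positive constants on all of $X_k$.*

*Proof.* Normalize so that $\sum_j|w_j|=1$. Let $T=(0,t_0)\times S^{n-2}$ and $\hat\Gamma^j(t,\omega)=\iota_\omega\Gamma^j(t)$. Each component $\hat\Gamma^j_k$ is a diffeomorphism of $T$ onto an open subset of $X_k$. Fix a probability measure $\tau$ on $T$ with a smooth, compactly supported density. For a Borel set $T'\subset T$ and a Borel function $\chi:T'\to[-1,1]$, put

$$\lambda_{T',\chi}=\sum_j\hat\Gamma^j_\#\big((|w_j|+\chi w_j)\,\tau|_{T'}\big).$$

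This is a nonnegative measure on $\hat{\mathcal S}$. By condition 2, its $k$-th marginal is $\sum_j|w_j|(\hat\Gamma^j_k)_\#(\tau|_{T'})$, whatever $\chi$ is. By condition 1, the affine map $\chi\mapsto\lambda_{T',\chi}$ is injective on the unit ball of $L^\infty(T',\tau)$. By Lemma 2.1, so is $\chi\mapsto\operatorname{bar}_\#\lambda_{T',\chi}$. This ball is infinite-dimensional whenever $\tau(T')>0$.

Part (a) now follows from Lemma 2.1, with $T'=T$ and $\tau$ supported near $\{\omega=\omega_0\}$.

For (b), let $\Lambda$ be a Lipschitz constant of $c$ in each variable on $\prod X_k$. Define on $X_k$

$$\bar\psi_k(x)=\min_{y\in\hat K_k}\big(\hat\psi_k(y)+\Lambda|x-y|\big).$$

The function $G=\sum_k\bar\psi_k(x_k)-c$ is continuous and nonnegative on $\prod X_k$. It vanishes on $\hat{\mathcal S}$, because $\bar\psi_k\le\hat\psi_k$ on $\hat K_k$.

Choose $C_0\ge1$ such that $(\hat\Gamma^j_k)_\#\tau\le C_0\sigma_k$ for all $j,k$, and fix $R>2C_0JN^2$. Let $\mathcal M$ be the set of nonnegative measures on $\prod X_k$ whose $k$-th marginal lies between $\sigma_k$ and $R\sigma_k$ for every $k$. This set is nonempty and weak-star compact, so $\int G\,d\lambda$ has a minimizer $\lambda^0$ in it. Let $f^0_k\in[1,R]$ be the densities of its marginals, and set

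$$\lambda^1=\Big(\max_k\frac1{f_k^0(x_k)}\Big)\lambda^0.$$

Then $\lambda^1\le\lambda^0$, and the $k$-th marginal of $\lambda^1$ is at least $\sigma_k$. So $\lambda^1$ is also a minimizer in $\mathcal M$. Its mass is at most $\sum_k\int(f_k^0)^{-1}d\lambda^0=N$. Its marginal densities $f_k^1$ therefore satisfy $\sigma_k(f_k^1>R/2)\le2N/R$. Consequently the set

$$T'=\{z\in T:\ f_k^1(\hat\Gamma_k^j(z))\le R/2\ \text{ for all }j,k\}$$

has $\tau(T')\ge1-2C_0JN^2/R>0$.

The $k$-th marginal of $\lambda_{T',\chi}$ has density at most $C_0\le R/2$ and is concentrated on $\{f_k^1\le R/2\}$. Thus every measure $\lambda^1+\lambda_{T',\chi}$ belongs to $\mathcal M$ and minimizes $\int G$ there. These measures have the same marginals, and every nonnegative measure with those marginals lies in $\mathcal M$. After division by their common mass they are therefore optimal plans. The injectivity established above proves (b). ∎

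## 3 A realization argument

We now construct contact sets on the circle with prescribed combinatorics.

**Definition 3.1.** A *pattern* is a pair of finite sets $D,B\subset\mathbb Z$. Its sets of *labels* are $A_1=D$ and $A_2=A_3=B$, and its set of *triples* is

$$E=\{e=(d,b,b')\in A_1\times A_2\times A_3:\ d=b-b'\}.$$

The pattern is *admissible* if for every symmetric function $L:B\times B\to\mathbb R$ there are functions $g_i:A_i\to\mathbb R$ with

$$g_1(d)+g_2(b)+g_3(b')=L(b,b')\qquad\text{for all }(d,b,b')\in E.\tag{2}$$

Identify the plane with $\mathbb C$. Put $r=N-2$, $\mathbf 1=(1,1,1)$ and

$$c_r(\theta)=\tfrac12\big|re^{\mathrm i\theta_1}+e^{\mathrm i\theta_2}+e^{\mathrm i\theta_3}\big|^2.$$

Fix $\alpha\in(\pi/4,\pi/2)$ with $r\cos\alpha+2\cos2\alpha>0$. Every $\alpha>\pi/4$ close enough to $\pi/4$ qualifies. Let $\theta^0=(0,\alpha,-\alpha)$.

**Proposition 3.2.** *For each admissible pattern there is a constant $C$ such that, for all small $\varepsilon>0$, one can find:*

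- *closed intervals $I_i(\ell)$, $\ell\in A_i$, of length $2\varepsilon^{3/2}$, which for each $i$ are disjoint and lie within $C\varepsilon$ of $\theta_i^0$;*
- *points $P_e\in\mathbb R^3$, $e\in E$, whose $i$-th coordinate is within $C\varepsilon^2$ of the midpoint of $I_i(e_i)$;*
- *functions $\varphi_i$ on $I_i=\bigcup_\ell I_i(\ell)$, affine on each interval,*

*such that $c_r\le\sum_i\varphi_i(\theta_i)$ on $I_1\times I_2\times I_3$, with equality exactly on the segments*

$$\Sigma_e=(P_e+\mathbb R\mathbf 1)\cap\prod_{i=1}^3I_i(e_i),\qquad e\in E.$$

*Proof.* Write $\theta=\theta^0+y$, $u=y_2-y_1$ and $v=y_1-y_3$. Up to a constant,

$$c_r=r\cos(\alpha+u)+r\cos(\alpha+v)+\cos(2\alpha+u+v).$$

Hence $c_r$ is an affine function of $y$ minus a smooth function $F(u,v)=F(v,u)$, where

$$F(u,v)=\frac a2(u^2+v^2)-\frac\kappa2(u+v)^2+O(|(u,v)|^3),\qquad a=r\cos\alpha,\quad\kappa=-\cos2\alpha.$$

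Our choice of $\alpha$ gives $a>2\kappa>0$. Thus $F$ is uniformly convex on a small closed disc $U$ centred at the origin. Define positive numbers

$$\rho=\frac1{a-2\kappa},\qquad\gamma=\frac{\kappa\rho}a,\qquad\text{so that}\qquad a\rho=1+2\kappa\rho,\quad a\gamma=\kappa\rho.\tag{3}$$

The Legendre transform $F^*(p,q)=\max_U(pu+qv-F)$ is symmetric in $(p,q)$ and smooth near the origin. Inverting the Hessian of $F$ gives

$$F^*(p,q)=\frac\rho2(p^2+q^2)-\frac\gamma2(p-q)^2+O(|(p,q)|^3).\tag{4}$$

The remainder in (4), evaluated at $(\varepsilon b,\varepsilon b')$, is a symmetric function on $B\times B$ of size $O(\varepsilon^3)$. By admissibility, (2) has a solution depending linearly on $L$. We therefore obtain functions

$$g_1(d)=-\frac\gamma2\varepsilon^2d^2+O(\varepsilon^3),\qquad g_i(b)=\frac\rho2\varepsilon^2b^2+O(\varepsilon^3)\quad(i=2,3)$$

which satisfy the exact equations

$$g_1(d)+g_2(b)+g_3(b')=F^*(\varepsilon b,\varepsilon b'),\qquad(d,b,b')\in E.\tag{5}$$

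In the coordinates $y$, let $I_1(d)$, $I_2(b)$ and $I_3(b')$ have midpoints $\varepsilon\gamma d$, $\varepsilon\rho b$ and $-\varepsilon\rho b'$. For small $\varepsilon$ the intervals in each family are disjoint, and $(u,v)\in U$ on $I_1\times I_2\times I_3$. On the box $I_1(d)\times I_2(b)\times I_3(b')$ define

$$H(y)=F(u,v)-\varepsilon(by_2-b'y_3-dy_1)+g_1(d)+g_2(b)+g_3(b').$$

Then $H=\sum_i\varphi_i-c_r$ for functions $\varphi_i$ which are affine on each interval. We determine the sign of $H$ on each box.

*Case 1: $d=b-b'$.* By (5),

$$H=F(u,v)+F^*(\varepsilon b,\varepsilon b')-\varepsilon bu-\varepsilon b'v\ge0.$$

Equality holds exactly when $(u,v)$ equals

$$(u_e,v_e):=\nabla F^*(\varepsilon b,\varepsilon b')=\varepsilon(\rho b-\gamma d,\ \rho b'+\gamma d)+O(\varepsilon^2).$$

This condition defines the line $P_e+\mathbb R\mathbf 1$, where $P_e$ has $y$-coordinates $(\varepsilon\gamma d,\ \varepsilon\gamma d+u_e,\ \varepsilon\gamma d-v_e)$. The point $P_e$ is within $O(\varepsilon^2)$ of the centre of the box.

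*Case 2: $d\ne b-b'$.* At the centre of the box, (3) gives

$$\begin{aligned}\varepsilon^{-2}H&=\frac a2\big[(\rho b-\gamma d)^2+(\rho b'+\gamma d)^2\big]-\frac{\kappa\rho^2}2(b+b')^2-\frac\rho2(b^2+b'^2)+\frac\gamma2d^2+O(\varepsilon)\\&=\frac{\kappa\rho^2}2(b-b'-d)^2+O(\varepsilon).\end{aligned}$$

The labels are integers, and $\nabla H=O(\varepsilon)$ on the box. Hence $H\ge\frac12\kappa\rho^2\varepsilon^2-O(\varepsilon^{5/2})>0$ on the whole box. ∎

To pass to $N$ marginals, let

$$\Phi(\theta)=(e^{\mathrm i\theta_1},\dots,e^{\mathrm i\theta_1},e^{\mathrm i\theta_2},e^{\mathrm i\theta_3}),$$

with the first entry repeated $r$ times.

**Corollary 3.3.** *For small $\varepsilon$, the set $\bigcup_{e\in E}\Phi(\Sigma_e)$ is the contact set of planar potentials on compact subsets of the profile of $S^{n-1}$.*

*Proof.* All the intervals lie in $(-\pi/2,\pi/2)$. For $k\le r$ put $\psi_k(e^{\mathrm i\theta})=\varphi_1(\theta)/r$, $\theta\in I_1$. Put also $\psi_{N-1}(e^{\mathrm i\theta})=\varphi_2(\theta)$ on $I_2$ and $\psi_N(e^{\mathrm i\theta})=\varphi_3(\theta)$ on $I_3$. Then

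$$c(x)\le\frac1r\sum_{k=1}^r\tfrac12|rx_k+x_{N-1}+x_N|^2\le\sum_{k=1}^N\psi_k(x_k).$$

By strict convexity, the first inequality is an equality exactly when $x_1=\dots=x_r$. Proposition 3.2 gives the second inequality and its cases of equality. ∎

## 4 Non-uniqueness on the sphere

**Theorem 4.1.** *Let $n\ge2$ and $N\ge3$.*

(a) *There are $N$ degenerate marginals on $S^{n-1}$ with $C^\infty$ densities. They can be supported in any neighbourhood of the three points at angles $0,\pm\pi/4$ on a great circle.*

(b) *There are $N$ degenerate marginals on $S^{n-1}$ whose densities are bounded above and below by positive constants on the whole sphere.*

The proof needs an admissible pattern with more triples than labels.

**Lemma 4.2.** *Let*

$$S=\{20,23,26,29,32,36\},\qquad B=\{0,1\}\cup S\cup(S+1),\qquad D=\{-1,1,4\}\cup S\cup(-S).$$

*This pattern is admissible. It has $|E|=44$ and $|A_1|+|A_2|+|A_3|=43$.*

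*Proof.* We have $|D|=15$ and $|B|=14$, which gives 43 labels. Distinct elements of $S$ differ by at least 3, and elements of $S\cup(S+1)$ differ by at most 17. Therefore the pairs $(b,b')$ with $b-b'\in D\setminus\{4\}$ are

$$(1,0),\qquad(s+1,s),\quad(s,0),\quad(s+1,1)\qquad(s\in S)\tag{6}$$

and their reverses. There are 38 of these. The pairs with difference 4 are

$$(24,20),\ (27,23),\ (30,26),\ (33,29),\ (36,32),\ (37,33).\tag{7}$$

Hence $|E|=44$.

Let $L$ be symmetric. Put $g(0)=g(1)=0$ and $f(1)=L(1,0)$. For each $s\in S$ solve the nonsingular system

$$f(s)+g(s)=L(s,0),\qquad f(s)+g(s+1)=L(s+1,1),\qquad g(s)+g(s+1)=L(s+1,s)-f(1).$$

Set $g_2=g_3=g$, $g_1(4)=0$, and $g_1(d)=f(|d|)$ for $d\ne4$. Then (2) holds for the pairs (6). By the symmetry of $L$ it also holds for their reverses.

We next correct the six remaining equations without disturbing these 38. Let $z$ and $t_s$, $s\in S$, be real parameters. Define functions $p,\chi$ on $B$ by

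$$p(0)=p(1)=0,\quad p(s)=p(s+1)=t_s,\qquad\chi(0)=\chi(s+1)=1,\quad\chi(1)=\chi(s)=-1.$$

Add to $(g_1,g_2,g_3)$ the functions

$$h_1(\pm1)=h_1(4)=0,\qquad h_1(\pm s)=\mp t_s,\qquad h_2=p+z\chi,\qquad h_3=-p+z\chi.$$

On the 38 pairs we have $h_1(b-b')=p(b')-p(b)$ and $\chi(b)+\chi(b')=0$, so the left side of (2) is unchanged. On the pairs (7) it changes by

$$t_{23}-t_{20},\quad t_{26}-t_{23},\quad t_{29}-t_{26},\quad t_{32}-t_{29},\quad t_{36}-t_{32}-2z,\quad t_{36}-t_{32}+2z.$$

These six numbers can be prescribed arbitrarily. ∎

**Proof of Theorem 4.1.** Apply Proposition 3.2 to the pattern of Lemma 4.2, with $\varepsilon$ so small that $44C\varepsilon^2<\varepsilon^{3/2}$. Let $s_{i,e}$ be the $i$-th coordinate of $P_e$ minus the midpoint of $I_i(e_i)$. Thus $|s_{i,e}|\le C\varepsilon^2$.

The finitely supported signed measures on $\mathbb R$ form a commutative ring under convolution. Over this ring consider the $43\times44$ matrix $\mathsf M$ with rows $(i,\ell)$, $\ell\in A_i$, columns $e\in E$, and entries

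$$\mathsf M_{(i,\ell),e}=\begin{cases}\delta_{s_{i,e}}&\text{if }e_i=\ell,\\0&\text{otherwise.}\end{cases}$$

Choose a nonzero minor of maximal order $k\le43$, and adjoin one more column to obtain a $k\times(k+1)$ submatrix. For each column $e$ of this submatrix, let $\zeta_e$ be the determinant obtained by deleting that column, taken with alternating signs. Put $\zeta_e=0$ for the other columns. Then $\zeta\ne0$.

Up to sign, each entry of $\mathsf M\zeta$ is a determinant of order $k+1$ which either has a repeated row or is a minor of $\mathsf M$. Hence $\mathsf M\zeta=0$. Moreover, every $\zeta_e$ is supported in $[-43C\varepsilon^2,43C\varepsilon^2]$.

Consider the finitely supported signed measure

$$\sum_{e\in E}\ \sum_{t\in\mathbb R}\zeta_e(\{t\})\,\delta_{P_e+t\mathbf 1}=\sum_{j=1}^Jw_j\delta_{Q_j},$$

where the points $Q_j$ are distinct and $w_j\ne0$. The term with index $e$ is supported in the relative interior of $\Sigma_e$. These segments are disjoint, so the measure is nonzero. The restriction of its $i$-th marginal to $I_i(\ell)$ is a translate of $(\mathsf M\zeta)_{(i,\ell)}$. All three marginals therefore vanish.

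It follows from Corollary 3.3 that, for small $t_0$, the curves

$$\Gamma^j(t)=\Phi(Q_j+t\mathbf 1),\qquad0\le t\le t_0,$$

form a switching family with weights $w_j$. Proposition 2.3 gives both kinds of marginals. The assertion about supports follows by taking first $\alpha$ close to $\pi/4$ and then $\varepsilon$ small. ∎

## 5 Applications

### 5.1 The sharp threshold on the circle

**Theorem 5.1.** *Let $n=2$ and $N\ge3$, and let $\mathcal C$ be a closed arc of the unit circle. If $\mathcal C$ has length at most $\pi/2$, then (MKP) has a unique solution for all marginals on $\mathcal C$. If its length exceeds $\pi/2$, then $\mathcal C$ supports degenerate marginals with $C^\infty$ densities.*

*Proof.* The second assertion follows from Theorem 4.1(a). The first is the classical monotone rearrangement argument (cf. [4]), which we include for completeness.

In angular coordinates, $c$ equals $\sum_{j<k}\cos(\theta_j-\theta_k)$ plus a constant. Let $\theta,\theta'$ belong to the support of an optimal plan. Exchanging any subset of their coordinates cannot increase $c(\theta)+c(\theta')$ [14, Lemma 2.2]. Exchanging the coordinates in $P=\{k:\theta_k<\theta_k'\}$ changes this sum by

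$$\sum_{k\in P,\ j\notin P}\int_{\theta_k}^{\theta'_k}\int_{\theta'_j}^{\theta_j}\cos(s-t)\,dt\,ds.$$

The integrand is positive almost everywhere. So the change is positive unless $\theta\le\theta'$ or $\theta'\le\theta$ coordinatewise. The support is therefore totally ordered. The joint distribution function is then the minimum of the marginal distribution functions, which determines the plan. ∎

### 5.2 Unique plans on arbitrarily many graphs

**Theorem 5.2.** *Let $n\ge2$, $N\ge3$ and $m\ge1$. There are $N$ marginals with $C^\infty$ densities on $S^{n-1}$ whose optimal plan is unique and is not concentrated on fewer than $m$ graphs over any of the $N$ factors.*

*Proof.* Take

$$S=\{10,10^2,\dots,10^m\},\qquad B=\{0\}\cup S\cup(S+1),\qquad D=\{1\}\cup S\cup(-S).$$

The triples are $(s,s,0)$, $(-s,0,s)$ and $(1,s+1,s)$, for $s\in S$. Each has a *private* label, which occurs in the same position in no other triple. It is the first label for the first two types and the second label for the third type. Assigning the value of $L$ to the private label of each triple, and zero to all other labels, solves (2). So the pattern is admissible.

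By Corollary 3.3 and (1), the $3m$ disjoint sheets $\hat\Sigma_e=\bigcup_\omega\iota_\omega\Phi(\Sigma_e)$ form a contact set. Each sheet projects injectively to each factor.

Let $\tau$ be a smooth probability measure on $\mathbb R\times S^{n-2}$, supported in $\{|t|\le\varepsilon^{3/2}/2\}$, with positive density on $\{|t|\le\varepsilon^{3/2}/3\}$. Let $\lambda$ be the average over $e$ of the images of $\tau$ under $(t,\omega)\mapsto\iota_\omega\Phi(P_e+t\mathbf 1)$. For small $\varepsilon$, this measure has smooth marginals and lies on the sheets. By Lemma 2.1 it is optimal, and every optimal plan lies on the sheets.

The private label of $e$ provides a factor in which the projection of $\hat\Sigma_e$ is disjoint from the projections of all other sheets. The marginal in that factor determines the restriction of an optimal plan to $\hat\Sigma_e$. Hence $\lambda$ is the only optimal plan.

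Finally, each of the labels $1\in A_1$, $0\in A_2$ and $0\in A_3$ occurs in $m$ triples. Consider, in any factor, the points whose profile angle is within $\varepsilon^{3/2}/4$ of the midpoint of the corresponding interval. For small $\varepsilon$, $m$ sheets contribute positive density over these points. The conditional measures of $\lambda$ thus have $m$ atoms on a set of positive measure, so fewer than $m$ graphs cannot carry $\lambda$. ∎

### 5.3 One flat support and two spheres

**Theorem 5.3.** *Let $n\ge2$, $N=3$ and $X_2=X_3=S^{n-1}$. Let $X_1$ be a finite union of horizontal discs containing $\{(x',0):|x'|\le2\}$. There are degenerate marginals on $X_1,X_2,X_3$ with $C^\infty$ densities. There are also degenerate marginals with densities bounded above and below by positive constants.*

Taking one disc shows that $Y$ cannot be replaced by a sphere in [2, Theorem 5.2]. Taking two parallel discs shows the same for $X$.

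*Proof.* We construct a switching family. Put $w(h)=\sqrt{1-h^2}$ and parametrize the profiles by $(\xi,0)$, $(w(h),h)$ and $(w(k),-k)$. Up to a function of $\xi$, the function $c$ equals

$$\tilde c(\xi,h,k)=\xi\big(w(h)+w(k)\big)+w(h)w(k)-hk,$$

which is symmetric in $(h,k)$. At $p_0=(1,\frac35,\frac35)$ we have $\tilde c_{\xi h}=\tilde c_{\xi k}=-\frac34$ and $\tilde c_{hk}=-\frac7{16}$. Thus, for suitable polynomials $q_1,q_2$,

$$\tilde c=q_1(\xi)+q_2(h)+q_2(k)-\tfrac7{32}\big(h+k-\tfrac65+\tfrac{12}7(\xi-1)\big)^2+O\big(|(\xi,h,k)-p_0|^3\big).\tag{8}$$

*Step 1: the curves.* We seek functions $\xi_j(t)$ and $h_j(t)$, $j\in\mathbb Z/4\mathbb Z$, and consider the eight curves

$$(\xi_j,h_j,h_{j+1})\ \text{ with weight }+1,\qquad(\xi_j,h_{j+1},h_j)\ \text{ with weight }-1.\tag{9}$$

They satisfy condition 2 of Definition 2.2. We require that

$$\tilde c_h(\xi_j,h_j,h_{j+1})=\tilde c_h(\xi_{j-1},h_j,h_{j-1})\qquad\text{for all }j.\tag{10}$$

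With $\eta=1/w'$, this reads

$$\xi_j-\xi_{j-1}=\eta(h_j)(h_{j+1}-h_{j-1})-w(h_{j+1})+w(h_{j-1}).\tag{11}$$

These four equations can be solved for any choice of $\xi_1$ provided their right sides add up to zero. That sum equals

$$(h_1-h_3)(h_2-h_4)\big(\eta[h_1,h_3]-\eta[h_2,h_4]\big),$$

where brackets denote divided differences. Since $\eta'=1/(h^2w)$, we have $\eta''(\frac35)\ne0$. By the implicit function theorem, the equation $\eta[h_1,h_3]=\eta[h_2,h_4]$ determines $h_4$ as a smooth function of $(h_1,h_2,h_3)$ near $(\frac35,\frac35,\frac35)$. Its value there is $\frac35$ and its gradient is $(1,-1,1)$.

Let $(a_1,a_2,a_3,a_4)=(1,2,-1,-2)$. For small $\varepsilon>0$ and a constant $K$ to be chosen later, put

$$h_j(t)=\tfrac35+\varepsilon a_j-t\quad(j=1,2,3),\qquad\xi_1(t)=1-\tfrac74\varepsilon+Kt.$$

Define $h_4$ as above and the remaining $\xi_j$ by (11). Since $\eta-w'=-\frac7{12}$ at $\frac35$, we obtain for all $j$

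$$h_j(0)=\tfrac35+\varepsilon a_j+O(\varepsilon^2),\qquad\xi_j(0)=1-\tfrac7{12}\varepsilon(a_j+a_{j+1})+O(\varepsilon^2),\qquad\dot h_j(0)=-1+O(\varepsilon).\tag{12}$$

These quantities, as well as $\dot\xi_j(0)-K$, do not depend on $K$. For small $\varepsilon$ the four values $h_j(0)$ are distinct, and so are the four values $\xi_j(0)$.

*Step 2: the potentials.* Write $H=\tilde c-\psi(\xi)-\varphi(h)-\varphi(k)$. Set $\varphi(h_j(0))=q_2(h_j(0))$. Choose $\psi(\xi_j(0))$ so that $H=0$ at the two points (9) with index $j$ and $t=0$. One choice serves both points, by symmetry. From (8) and (12),

$$H(\xi_j(0),h_p(0),h_q(0))=-\tfrac7{32}\varepsilon^2(a_p+a_q-a_j-a_{j+1})^2+O(\varepsilon^3).$$

The sums $a_j+a_{j+1}$ are $3,1,-3,-1$, and all other sums $a_p+a_q$ are even. We may therefore fix $\varepsilon$ so that $\dot h_j(0)<0$ and the value above is negative unless $\{p,q\}=\{j,j+1\}$.

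For large $K$ we have $\dot\xi_j(0)>0$. Extend the potentials to small intervals by

$$\psi'(\xi_j(t))=w(h_j(t))+w(h_{j+1}(t)),\qquad\varphi'(h_j(t))=\tilde c_h(\xi_j(t),h_j(t),h_{j+1}(t)).$$

By (10) and symmetry, $\nabla H=0$ along all eight curves. Hence $H=0$ along them.

*Step 3: the inequality.* Differentiating $H_h=0$ along any one of the curves gives

$$H_{hh}\,\dot h=-w'(h)\,\dot\xi-\tilde c_{hk}\,\dot k.$$

Since $w'<0$ and $\dot h<0$, at $t=0$ we have $H_{hh}\to-\infty$ as $K\to\infty$. The same holds for $H_{kk}$, while $H_{hk}=\tilde c_{hk}$ stays fixed. Fix $K$ so large that the Hessian in $(h,k)$ is negative definite at all eight initial points.

Near each of these points, and for each fixed $\xi$, the function $H(\xi,\cdot,\cdot)$ is concave and has a critical point with value zero, namely the point of the curve. Thus $H\le0$ nearby. Near the other 56 points $(\xi_j(0),h_p(0),h_q(0))$ we have $H<0$ by continuity. After shrinking the intervals and the range of $t$, the curves (9) form a switching family. Proposition 2.3 completes the proof. ∎

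## 6 Appendix

*Proof of Lemma 2.1.* (1) Every plan $\lambda'$ with the marginals $\mu_k$ of $\lambda$ satisfies $\int c\,d\lambda'\le\sum_k\int\psi_k\,d\mu_k$. Equality holds exactly when $\lambda'(\mathcal S)=1$, and it holds for $\lambda$.

(2) Let $x,x'\in\mathcal S$ have the same sum $s$, and put $v=x'_k-x_k$. Exchanging their $k$-th coordinates preserves the total value of the potentials. Hence $\frac12|s+v|^2+\frac12|s-v|^2\le|s|^2$, and $v=0$.

(3) This is the argument of [1, Section 4]. Given $\nu\in P_2(\mathbb R^n)$, glue optimal couplings of $\nu$ with each $\mu_k$, and let $\lambda'\in\Pi(\mu_1,\dots,\mu_N)$ be the resulting plan. Since

$$\min_y\sum_k|x_k-y|^2=\sum_k|x_k-\operatorname{bar}(x)|^2=\frac1N\sum_{i<j}|x_i-x_j|^2,$$

we get

$$\sum_kW_2^2(\mu_k,\nu)\ge\int\sum_k|x_k-\operatorname{bar}(x)|^2d\lambda'\ge\int\sum_k|x_k-\operatorname{bar}(x)|^2d\lambda\ge\sum_kW_2^2(\mu_k,\operatorname{bar}_\#\lambda).\qquad∎$$
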